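# Identification of the probability law of a planar heterogeneous material from mean flux measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Darcy flow through planar specimens whose permeability $k$ is random. In one experiment the pressure is set to 0 or 1 on finitely many boundary segments, the remaining boundary is sealed, and the total inflow is recorded. Only the expectation of this number is assumed known. We prove that these expectations, taken for all numbers and positions of segments within one arbitrarily short arc, determine the whole probability law of $k$. The domain is convex, or smooth and simply connected. Each realization has bounded variation, lies between two positive constants, and equals 1 in a fixed neighbourhood of the arc. The interfaces and the number of phases are unknown, and no uniform bound on the contrast is needed. The corresponding statement for the mean Dirichlet-to-Neumann map is false. By duality we also show that, under uniform bounds on the contrast and the variation, $k$ can be reconstructed with any prescribed $L^1$ accuracy by a formula which is *linear* in finitely many fluxes.

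*Keywords:* random permeability, Calderón problem, flux measurements, quasiregular mappings, zonal polynomials

*2020 MSC:* 35R30, 35R60, 30C62, 60G60

## 1. Introduction

Specimens cut from one geological formation have different microstructures and give different results in the same laboratory test. What characterizes the material is therefore a probability law of permeability fields. To identify this law by standard inverse methods, one would have to image many specimens one by one. This has two drawbacks:

- Imaging one specimen needs many very accurate experiments on that specimen. These are unavailable if the test alters the specimen or if the medium fluctuates in time.
- The imaging problem is nonlinear and severely ill-posed, so measurement errors need not cancel when the images are averaged.

It is simpler to test each specimen once and to average the readings belonging to the same test. We ask what these averages determine.

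We use the flow experiments of Haslinger, Blaheta and Mäkinen [10]. The pressure solves $\operatorname{div}(k\nabla u)=0$ and is constant on several inflow and outflow segments. The remaining boundary is impermeable, and only total fluxes are measured. New experiments arise by changing the position and number of the segments. In [10] such data serve to fit finitely many values of $k$ on known subdomains, and the variability between specimens is one of the motivations.

For one specimen this is a version of Calderón's problem. Uniqueness in the plane is known from [16], [5], [3]; for data on a part of the boundary see [12], [11], [18]. Much less is known about random media. Barth, Harrach, Hyvönen and Mustonen [4] showed that the mean Neumann-to-Dirichlet map determines the deterministic support of a random inclusion, under a contrast condition. In scattering theory, the principal symbol of the covariance of certain Gaussian potentials can be recovered from multi-frequency data [14].

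The closest work is that of Cârstea [7], who considers general random coefficients. He observes that the full joint law of all entries of the Dirichlet-to-Neumann map determines the law of the coefficient, in any class with deterministic uniqueness. He also proves that the expectation of this map, and even its moments up to any fixed order, need not determine the *mean* coefficient. His positive results for averaged data use the interior Green operator.

We show that the experiments of [10] behave differently: their expectations alone determine the *entire law* (Theorem 2.1). This holds on convex or smooth simply connected planar domains, for permeabilities of bounded variation that lie between positive constants and equal 1 near the arc carrying the segments. Up to these restrictions, the class contains all composites with finitely many phases and interfaces of finite length, as well as all smooth positive fields. There is no conflict with [7]. Because part of the boundary is sealed, each flux depends nonlinearly on the Dirichlet-to-Neumann map, and the nonlinearity changes when the segments move.

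The main obstacle is that the data contain no joint statistics of different experiments, so a deterministic uniqueness theorem cannot be applied specimen by specimen. We proceed in two steps. First we recover the law of the response to *one* input, under a large class of nonlocal boundary conditions. Then we construct one such input and boundary condition from which the values of $k$ at finitely many typical points can be read simultaneously, in a limit.

Several ingredients have a history. The analyticity of point electrode data was used in [11]. Holomorphic phases with critical points are due to Bukhgeim [6], and phases adapted to an inaccessible boundary appear in [12]. We also use the first order equation of [5], the similarity principle [17], and quasiconformal methods in the spirit of [3]. The recovery of moments in Section 4 and the three-point formula of Theorem 5.1 appear to be new.

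Section 2 states the problem and the main theorem. Section 3 encodes a specimen by an infinite matrix. The two steps above occupy Sections 4 and 5. Section 6 completes the proof and derives linear reconstruction, and Section 7 gives two examples. An algebraic lemma is proved in Appendix A.

## 2. Formulation of the problem

Let $\Omega\subset\mathbb R^2$ be a bounded domain which is either convex, or simply connected with a $C^2$ boundary. Fix $x_*\in\partial\Omega$ and an arbitrarily small open disc $O$ centred at $x_*$. Put $\Sigma=O\cap\partial\Omega$ and

$$\mathcal U_M=\{k\in BV(\Omega)\mid M^{-1}\le k\le M,\ |Dk|(\Omega)\le M,\ k=1\text{ in }O\cap\Omega\},\qquad \mathcal U=\bigcup_{M\ge1}\mathcal U_M. \tag{2.1}$$

We give $\mathcal U$ the metric of $L^1(\Omega)$, in which each $\mathcal U_M$ is compact. A *random permeability* is a Borel measurable random element of $\mathcal U$. Thus $M$ may depend on the realization. The condition in $O\cap\Omega$ models a small plate of known material through which water is supplied and removed.

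An *experiment* $e$ consists of finitely many pairwise disjoint, nondegenerate closed arcs $\Gamma_i\subset\Sigma$ and of pressures $u_i\in\{0,1\}$. Its state problem is to find $u\in H^1(\Omega)$ satisfying, in the weak sense,

$$\begin{cases}\operatorname{div}(k\nabla u)=0&\text{in }\Omega,\\ u=u_i&\text{on }\Gamma_i,\\ k\,\partial u/\partial n=0&\text{on }\partial\Omega\setminus\bigcup_i\Gamma_i.\end{cases}\tag{$\mathcal P(k,e)$}$$

By Green's formula, the total inflow through the segments with $u_i=1$ is

$$c(k,e)=\int_\Omega k|\nabla u|^2dx=\min\Big\{\int_\Omega k|\nabla\psi|^2dx\ \Big|\ \psi\in H^1(\Omega),\ \psi=u_i\text{ on }\Gamma_i\Big\}. \tag{2.2}$$

The function $c(\cdot,e)$ is continuous on each $\mathcal U_M$, hence Borel on $\mathcal U$. It is bounded on $\mathcal U$, since a fixed function supported in $O$ is admissible in (2.2).

**Theorem 2.1.** *Let $\nu$ be a finite signed Borel measure on $\mathcal U$ such that*

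$$\int_{\mathcal U}c(k,e)\,d\nu(k)=0\quad\text{for every experiment }e. \tag{2.3}$$

*Then $\nu=0$. In particular, two random permeabilities $k,k'$ with $\mathbb E\,c(k,e)=\mathbb E\,c(k',e)$ for all $e$ have the same law.*

## 3. A matrix description of the specimen

Write $D(z,r)$ for an open disc, $D_r=D(0,r)$, and $\mathbb H$ for the upper half-plane. Let $\varphi:\Omega\to\mathbb H$ be conformal, extended homeomorphically to the boundary, with $\varphi(x_*)=\infty$. After a dilation, $\varphi(\overline\Omega\setminus O)\subset D_{1/4}$. For $k\in\mathcal U$ put $\sigma=k\circ\varphi^{-1}$, extended to $\mathbb C$ by $\sigma(\bar z)=\sigma(z)$. Then

$$\sigma=1\ \text{ outside }D_{1/4},\qquad \mu:=|D\log\sigma|\ \text{ is a finite measure on }\mathbb C. \tag{3.1}$$

To see the second claim, note that $\Omega$ satisfies a uniform exterior disc condition. Its Green function is therefore $O(\operatorname{dist}(\cdot,\partial\Omega))$ near the boundary, so its Riemann map onto the unit disc has bounded derivative. Hence $\varphi'$ is bounded on $\Omega\setminus O$, and $\mu(\mathbb H)=\int_\Omega|\varphi'|\,d|D\log k|<\infty$. Even reflection preserves bounded variation.

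The minimum (2.2) equals the infimum over functions of finite energy which equal $u_i$ near $\Gamma_i$. It is thus invariant under conformal and anticonformal maps, and we may work in $\mathbb H$.

Let $\mathcal S$ be the set of all measurable $\sigma$ on $\mathbb C$ which lie between two positive constants, satisfy $\sigma(\bar z)=\sigma(z)$, and equal 1 outside $D_{1/2}$. For $a,b$ in the real space $\ell^2$ put

$$P_a(z)=\sum_{n\ge1}\frac{a_n}{\sqrt n}z^n,\qquad S_b(z)=P_b(1/z).$$

Given $\sigma\in\mathcal S$ and $a\in\ell^2$, the Lax–Milgram lemma provides $w$ with $\nabla w\in L^2(\mathbb C)$, unique up to a constant, such that

$$\int_{\mathbb C}\sigma\nabla w\cdot\nabla\psi=-\int_{D_{1/2}}(\sigma-1)\nabla\operatorname{Re}P_a\cdot\nabla\psi\qquad\text{whenever }\nabla\psi\in L^2(\mathbb C). \tag{3.2}$$

The function $w$ is even, and harmonic with finite energy for $|z|>1/2$. After fixing the constant, $w=\operatorname{Re}S_b$ there. This defines a bounded operator $R=R(\sigma):a\mapsto b$ on $\ell^2$. Up to normalization, its entries are generalized polarization tensors [1].

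**Lemma 3.1.** *The matrix $R(\sigma)$ is symmetric, and $|R_{mn}|\le2^{-m-n}$. If $\sigma_j\to\sigma$ a.e. with common positive upper and lower bounds, then $R(\sigma_j)\to R(\sigma)$ in operator norm.*

*Proof.* The function $u=\operatorname{Re}P_a+w$ solves $\operatorname{div}(\sigma\nabla u)=0$ in $D_1$. For $1/2<r<1$ it equals $\sum n^{-1/2}(a_nr^n+b_nr^{-n})\cos n\theta$. Green's formula for two such solutions gives $a\cdot\tilde b=\tilde a\cdot b$, which is the symmetry. Moreover,

$$0\le\int_{D_r}\sigma|\nabla u|^2=\pi\sum_n\big(a_n^2r^{2n}-b_n^2r^{-2n}\big).$$

Take a coordinate vector for $a$ and let $r\to1/2$ to get the bound. Finally, (3.2) and dominated convergence give $\nabla w_j\to\nabla w$ in $L^2$. So the entries converge, and the bound yields convergence in norm. □

Consequently, the norm closure $\mathcal K$ of $\{R(\sigma)\mid\sigma\in\mathcal S\}$ is compact, and $R$ is a Borel function of $k\in\mathcal U$.

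If $P_a$ is entire, then $u=\operatorname{Re}P_a+w$ solves the equation in all of $\mathbb C$. It has a stream function $v$, with $v_x=-\sigma u_y$ and $v_y=\sigma u_x$. We fix its constant so that

$$F:=u+iv=P_a+S_{Ra}\qquad\text{for }|z|>1/2. \tag{3.3}$$

The Jacobian $J_F$ satisfies $|\nabla F|^2=(\sigma+\sigma^{-1})J_F$, so $F$ is quasiregular in $\mathbb C$.

## 4. Moments determined by the mean fluxes

In this section $\nu$ satisfies (2.3). All constants are independent of $k\in\mathcal U$.

We use the variable $\zeta=1/\bar z\in\mathbb H$. In this variable $\Sigma$ contains $[-1,1]$, and $\sigma=1$ for $|\zeta|<4$. For $|x|,|y|<1$ put

$$p(x)=\big(x^n/\sqrt n\big)_{n\ge1},\qquad r(x,y)=\tfrac1\pi\,p(x)^{\mathrm T}Rp(y).$$

Fix $0=x_0<x_1<\dots<x_m<1$. For large $s_0,\dots,s_m$ consider the segments

$$\Gamma_i=[x_i-\delta_i,x_i+\delta_i],\qquad\delta_i=2e^{-\pi s_i},\qquad\delta=\max_i\delta_i.$$

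For $U\in\mathbb R^m$, let $u^U$ be the state with pressure 0 on $\Gamma_0$ and $U_i$ on $\Gamma_i$. Define the symmetric matrix $L$ by $U^{\mathrm T}LU=\int_{\mathbb H}\sigma|\nabla u^U|^2$. Fixed cut-off functions around the $x_i$ show that $L$ is bounded uniformly in $k$ and $\delta$. For $U\in\{0,1\}^m$ this quadratic form is a measured flux, so polarization gives

$$\int L\,d\nu=0. \tag{4.1}$$

We also introduce the $m\times m$ matrices $K=\operatorname{diag}(s_1,\dots,s_m)+s_0\mathbf 1\mathbf 1^{\mathrm T}$ and $N$, where

$$N_{ij}=r(x_i,x_j)+l_{ij},\qquad l_{ij}=\frac1\pi\log\frac{x_ix_j}{|x_i-x_j|}\ \ (i\ne j),\qquad l_{ii}=\frac2\pi\log x_i.$$

**Lemma 4.1.** *As $\delta\to0$, we have $(K+N)L=I+O(\delta)$.*

*Proof.* Let $\alpha_i$ be the equilibrium probability measure of $\Gamma_i$, and let

$$G_i(\zeta)=-\frac1\pi\int\log|\zeta-y|\,d\alpha_i(y).$$

The logarithmic capacity of $\Gamma_i$ is $\delta_i/2$, so $G_i=s_i$ on $\Gamma_i$.

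Take $q\in\mathbb R^m$ and put $q_0=-\sum_{i\ge1}q_i$. The function $\sum_{i\ge0}q_iG_i$ has finite energy. For $|z|<1$ it equals $\operatorname{Re}P_a(z)$, where

$$a=\frac1\pi\sum_{i\ge0}q_i\int p\,d\alpha_i=\frac1\pi\sum_{i\ge1}q_ip(x_i)+O(\delta|q|).$$

Let $w$ solve (3.2) and put $u=\sum q_iG_i+w$. Then

$$\int_{\mathbb H}\sigma\nabla u\cdot\nabla u^U=\sum_{i\ge0}q_i\int u^Ud\alpha_i=q^{\mathrm T}U. \tag{4.2}$$

For $|\zeta|<2$ we have $w=\operatorname{Re}P_{Ra}(\zeta)$. By Lemma 3.1, $u-q_iG_i$ has gradient $O(|q|)$ in $D(x_i,2\delta)$. It equals $V_i-q_is_i+O(\delta|q|)$ there, where

$$V_i=q_is_i-\frac1\pi\sum_{j\ge0,\ j\ne i}q_j\log|x_i-x_j|+\sum_{j\ge1}r(x_i,x_j)q_j.$$

Multiply these remainders by cut-off functions at scale $\delta$ and subtract them from $u$. The resulting function $\tilde u$ equals $V_i$ on $\Gamma_i$, and $u-\tilde u$ has energy $O(\delta^2|q|^2)$. Direct substitution gives $V_i-V_0=((K+N)q)_i$. Hence the left side of (4.2) equals $q^{\mathrm T}(K+N)LU+O(\delta|q||U|)$. □

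**Lemma 4.2.** *We have $\nu(\mathcal U)=0$. Moreover, for every bounded operator $B$ on $\ell^2$ and every $n\ge0$,*

$$\int R(BR)^n\,d\nu=0. \tag{4.3}$$

*Proof. Step 1: expansion in the sizes of the segments.* Fix positive $s_0,\dots,s_m$ and apply Lemma 4.1 with $s_i/t$ in place of $s_i$. As $t\to0+$,

$$L=t(K+tN)^{-1}+O(e^{-\gamma/t})\quad\text{for some }\gamma>0.$$

By (4.1), all Taylor coefficients of $\int(K+tN)^{-1}d\nu$ at $t=0$ vanish. Thus $\int K^{-1}(NK^{-1})^nd\nu=0$ for all $n\ge0$. The case $n=0$ gives $\nu(\mathcal U)=0$.

Now let $s_0\to0$, so that $K^{-1}$ becomes $\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_m)$ with arbitrary $\varepsilon_i>0$. Take $n=m-1$, the entry $(1,m)$, and the coefficient of $\varepsilon_1\cdots\varepsilon_m$. This gives

$$\sum_{(i_1,\dots,i_m)}\int\prod_{j=1}^{m-1}\big(r(x_{i_j},x_{i_{j+1}})+l_{i_ji_{j+1}}\big)\,d\nu=0. \tag{4.4}$$

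The sum runs over the orderings of $1,\dots,m$ with $i_1=1$ and $i_m=m$.

*Step 2: separation of the logarithms.* The left side of (4.4) is a polynomial in the $l_{ij}$, $i<j$. Its coefficients are holomorphic in the polydisc $\{|x_i|<1\}\subset\mathbb C^m$.

Continue the identity analytically in the complement of the hyperplanes $x_i=0$ and $x_i=x_j$. A loop which encircles only the hyperplane $x_i=x_j$ changes $l_{ij}$ by $\pm2\sqrt{-1}$ and leaves the other logarithms unchanged. At each original point $x$, the polynomial therefore vanishes on a product of infinite arithmetic progressions. Hence all its coefficients vanish, and they do so throughout the polydisc.

Take $m=2n+2$ and the coefficient of $l_{23}l_{45}\cdots l_{2n,2n+1}$. The contributing orderings traverse the pairs $\{2j,2j+1\}$ in any order, each in either direction. Put

$$B_j=p(x_{2j})p(x_{2j+1})^{\mathrm T}+p(x_{2j+1})p(x_{2j})^{\mathrm T}.$$

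Summing over the permutations $\beta$ of $1,\dots,n$, we obtain

$$\sum_\beta\int p(x_1)^{\mathrm T}RB_{\beta(1)}R\cdots B_{\beta(n)}R\,p(x_m)\,d\nu=0.$$

By comparing Taylor coefficients, each $p(x_i)$ can be replaced by an arbitrary coordinate vector. Multilinearity then proves (4.3) for symmetric $B$ with finitely many nonzero entries.

*Step 3: removal of symmetry.* For such $B$ we now have $\int\operatorname{tr}\big((BR)^{n+1}\big)d\nu=0$. Lemma A.1, applied to the leading square blocks of $R$, extends this to all $B$ with finitely many nonzero entries. Differentiation with respect to the entries of $B$ gives (4.3) for these matrices.

Finally, let $E_d$ be the projection onto the first $d$ coordinates. By Lemma 3.1, $E_dR$ and $RE_d$ tend to $R$ in norm, uniformly in $k$. For bounded $B$, apply (4.3) to $E_dBE_d$ and let $d\to\infty$. □

Let $\mathcal B$ be the set of bounded operators $B$ such that $I-BR$ is invertible for every $R\in\mathcal K$. It is open because $\mathcal K$ is compact. Denote by $\mathcal B_0$ its connected component containing 0.

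**Theorem 4.1.** *Let $\nu$ satisfy (2.3), let $B\in\mathcal B_0$ and let $a\in\ell^2$. Then the image of $\nu$ under $k\mapsto R(I-BR)^{-1}a$ is the zero measure on $\ell^2$.*

*Proof.* Put $T_B=R(I-BR)^{-1}$. For $B\in\mathcal B$ and small $B'$,

$$T_{B+B'}=\sum_{n\ge0}T_B(B'T_B)^n,$$

uniformly in $R\in\mathcal K$. Thus $B\mapsto\int T_B\,d\nu$ is real analytic on $\mathcal B$. It vanishes near 0 by Lemma 4.2, and hence on $\mathcal B_0$.

Take $B'=t\,a\lambda^{\mathrm T}$ with $\lambda\in\ell^2$ and compare powers of $t$. We get $\int(\lambda^{\mathrm T}T_Ba)^nd\nu=0$ for $n\ge1$. This also holds for $n=0$, by Lemma 4.2. Since $\lambda^{\mathrm T}T_Ba$ is bounded, $\int\exp(i\lambda^{\mathrm T}T_Ba)\,d\nu=0$ for all $\lambda$. A finite signed Borel measure on a separable Banach space is determined by its characteristic functional. □

## 5. Pointwise recovery from one special solution

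Let $\Phi$ be a polynomial with real coefficients, let $\tau\ge0$, and put $W=e^{\tau\Phi}$. For $f$ holomorphic in $1<|z|<\infty$, let $\Pi f$ be the part of its Laurent series with nonnegative powers. Then $\Pi f$ is entire, and $f-\Pi f$ is holomorphic and zero at infinity. Define $a^\tau\in\ell^2$ and an operator $B_\tau$ by

$$P_{a^\tau}'=W,\qquad P_{B_\tau b}'=-W\,\Pi(S_b'/W). \tag{5.1}$$

On any disc, $\Pi$ is given by a Cauchy integral over a larger circle. Hence $b\mapsto P_{B_\tau b}$ is continuous from $\ell^2$ to the space of entire functions, and $B_\tau$ is bounded and norm continuous in $\tau$. Also $B_0=0$.

We use two standard facts [2, Chapters 3 and 5].

- A quasiregular map factors as $\mathcal H\circ\chi$, where $\mathcal H$ is holomorphic and $\chi$ is any quasiconformal homeomorphism with the same Beltrami coefficient.
- The quasiconformal homeomorphisms of $\mathbb C$ with a given distortion bound which fix 0 and 1 form a compact family. Their Jacobians are positive a.e. and uniformly bounded in $L^{1+\epsilon}(D_2)$ for some $\epsilon>0$, and the change of variables formula holds.

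**Lemma 5.1.** *For all $\tau\ge0$, we have $B_\tau\in\mathcal B_0$.*

*Proof.* By continuity in $\tau$, it suffices to show $B_\tau\in\mathcal B$. Each $R\in\mathcal K$ is a compact operator, so we only need injectivity of $I-B_\tau R$.

Suppose $a=B_\tau b$ with $b=Ra$. Then $P_a$ is entire, and $F=P_a+S_b$ satisfies

$$F'/W=S_b'/W-\Pi(S_b'/W).$$

If $a\neq0$, this function is not identically zero and has a zero at infinity. Hence $F'$ has negative winding number along a large circle.

Choose $\sigma_j\in\mathcal S$ with $R(\sigma_j)\to R$, and let $F_j$ be the map (3.3) for $\sigma_j$ and $a$. Write $F_j=\mathcal H\circ\chi$, where $\mathcal H$ is entire and $\chi(z)=z+O(1/z)$ is conformal for $|z|>1/2$. Along our circle, $\chi'$ has winding number zero. By the argument principle, $\mathcal H'\circ\chi$ has nonnegative winding number if it has no zero on the circle. The same then holds for $F_j'$. Since $F_j'\to F'$ uniformly on the circle, we have a contradiction. □

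For $\sigma\in\mathcal S$ put $a=(I-B_\tau R)^{-1}a^\tau$ and $b=Ra$. Let $F_\tau=u+iv$ be the corresponding map (3.3). By (5.1),

$$F_\tau=P_{a^\tau}+P_{B_\tau b}+S_b\quad\text{for }|z|>1,\qquad F_\tau'/W\to1\quad\text{as }z\to\infty. \tag{5.2}$$

In particular, each value $F_\tau(\xi)$ with $|\xi|>1$ is a continuous affine function of $b$, and this function does not depend on $\sigma$.

Below, $\partial=\frac12(\partial_x-i\partial_y)$.

**Lemma 5.2.** *Let $\sigma\in\mathcal S$ satisfy (3.1). For each $\tau$ there is a complex measure $\eta_\tau$ with $|\eta_\tau|\le\mu/4$ such that, almost everywhere,*

$$g:=2\sqrt\sigma\,\partial u=e^{\tau\Phi+h_\tau},\qquad h_\tau(z)=\frac1\pi\int\frac{d\eta_\tau(y)}{z-y}. \tag{5.3}$$

*Proof.* First let $\sigma$ be smooth. The equation for $u$ gives $\bar\partial g=-\frac12(\partial\log\sigma)\bar g$. Let $\eta_\tau$ have density $-\frac12(\partial\log\sigma)\bar g/g$ where $g\ne0$, and density zero elsewhere. The modulus of this density is at most $|\nabla\log\sigma|/4$. Since $\bar\partial h_\tau=\eta_\tau$, the function $ge^{-h_\tau}/W$ is entire. It tends to 1 at infinity by (5.2), so it equals 1.

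In general, define $\sigma_j$ by convolving $\log\sigma$ with radial mollifiers of small radii tending to zero. Then $\sigma_j\in\mathcal S$, and $\sigma_j\to\sigma$ a.e. with common bounds. By Lemmas 3.1 and 5.1, the corresponding vectors $a_j,b_j$ converge to $a,b$. Thus $P_{a_j}\to P_a$ locally uniformly, and (3.2) gives $g_j\to g$ in $L^2_{\rm loc}$.

The measures constructed for $\sigma_j$ are dominated by the mollifications of $\mu/4$. A subsequence converges weakly to a measure $\eta_\tau$ with $|\eta_\tau|\le\mu/4$. Their Cauchy transforms converge in $L^1_{\rm loc}$, because $1/z$ is an $L^1_{\rm loc}$ limit of continuous kernels. A further subsequence converges a.e., which gives (5.3). □

The factor $e^{h_\tau}$ may be unbounded. We control its effect by a quasiregular variant of the classical majorant theorems for subharmonic functions (cf. [8]). We write $\operatorname{av}_Q$ for the mean over a disc $Q$, and $2Q$ for the concentric disc of twice the radius.

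**Lemma 5.3.** *Let $F$ be quasiregular in $2Q$. Suppose $|\nabla F|\le Ae^H$ a.e., where $H\ge0$ and $\operatorname{av}_{2Q}H\le H_0$. Then*

$$\big(\operatorname{av}_Q|\nabla F|^\gamma\big)^{1/\gamma}\le CA,\qquad\operatorname{osc}_QF\le CA\operatorname{diam}Q.$$

*Here $\gamma>2$ depends only on the distortion bound of $F$, and $C$ only on this bound and $H_0$.*

*Proof.* Rescale so that $Q=D_1$ and $A=1$. Factor $F=\mathcal H\circ\chi$, where $\chi$ is a quasiconformal homeomorphism of $\mathbb C$ fixing 0 and 1. The function $s=\log(1+|\mathcal H'|^2)$ is smooth, nonnegative and subharmonic in $\chi(D_2)$. From $|\mathcal H'\circ\chi|^2J_\chi=J_F\le e^{2H}$ we get $s\circ\chi\le2H+1/J_\chi$.

Put $\theta=\epsilon/(1+\epsilon)$. A change of variables and Hölder's inequality give

$$\int_{\chi(D_2)}s^\theta\le\int_{D_2}\big((2H)^\theta J_\chi+J_\chi^{1-\theta}\big)\le C.$$

By compactness of the family, every point of $\chi(\overline{D_1})$ is the centre of a disc of fixed radius contained in $\chi(D_2)$. For a nonnegative subharmonic function $s$ and any $\theta>0$, the value of $s^\theta$ at the centre of a disc is at most $C_\theta$ times its mean [9, Theorem 9.20]. Hence $|\mathcal H'|\le C$ on $\chi(D_1)$, and $|\nabla F|^2\le CJ_\chi$ in $D_1$.

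This proves the first estimate with $\gamma=2+2\epsilon$. Morrey's inequality gives the second. □

Call $z_0$ a *regular point* of $\sigma$ if it is a Lebesgue point and $\int|y-z_0|^{-1}d\mu(y)<\infty$. Under (3.1) almost every point is regular. At such a point $\sigma(z_0)$ denotes the Lebesgue value.

Suppose now that

$$\Phi(z)=-(z-z_0)^3+O(|z-z_0|^4), \tag{5.4}$$

and let $\omega=e^{2\pi i/3}$. Since $\operatorname{Re}\big((1+t)^3\big)>2/3$ for $|t|\le1/10$, there is $r_0>0$ such that

$$\operatorname{Re}\Phi\le-r^3/2\quad\text{in }D(z_0+r\omega^l,r/10),\qquad0<r\le r_0,\quad l=0,1,2. \tag{5.5}$$

By the minimum principle, every component of $\{\operatorname{Re}\Phi<0\}$ is unbounded. We can therefore join $z_0+r_0\omega^l$, by a path in this set, to a point $\xi_l$ with $|\xi_l|>1$. These choices do not depend on $\sigma$ or $\tau$. Define

$$\kappa_\tau=\left(\frac{\sum_{l<l'}\big(\operatorname{Im}[F_\tau(\xi_l)-F_\tau(\xi_{l'})]\big)^2}{\sum_{l<l'}\big(\operatorname{Re}[F_\tau(\xi_l)-F_\tau(\xi_{l'})]\big)^2}\right)^{1/2}, \tag{5.6}$$

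with the value 0 if the denominator vanishes.

**Theorem 5.1.** *Let $\sigma\in\mathcal S$ satisfy (3.1), let $z_0$ be a regular point, and let $\Phi$ satisfy (5.4). Then $\kappa_\tau\to\sigma(z_0)$ as $\tau\to\infty$.*

*Proof.* Constants in this proof may depend on $\sigma$, $z_0$ and $\Phi$, but not on $\tau$. The integral defining $h_\tau(z_0)$ converges absolutely. Put $H_\tau=|h_\tau-h_\tau(z_0)|$. We have

$$\Big|\frac1{z-y}-\frac1{z_0-y}\Big|=\frac{|z-z_0|}{|z-y||z_0-y|},\qquad\operatorname{av}_{D(z_0,r)}\frac1{|\cdot-y|}\le\frac C{\max(r,|y-z_0|)}.$$

Therefore

$$\operatorname{av}_{D(z_0,r)}H_\tau\le C\int\min\Big(1,\frac r{|y-z_0|}\Big)\frac{d\mu(y)}{|y-z_0|}. \tag{5.7}$$

The right side is independent of $\tau$, is bounded in $r$, and tends to zero as $r\to0$.

Set $\sigma_0=\sigma(z_0)$ and

$$\varrho=\tau^{-1/3},\qquad A_\tau=\varrho\,e^{h_\tau(z_0)},\qquad\tilde F=\sqrt{\sigma_0}\,u+iv/\sqrt{\sigma_0}.$$

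The map $\tilde F$ is quasiregular, with a distortion bound independent of $\tau$. Since $du=\sigma^{-1/2}\operatorname{Re}(g\,dz)$ and $dv=\sigma^{1/2}\operatorname{Im}(g\,dz)$, Lemma 5.2 gives

$$|d\tilde F-g\,dz|\le C|\sigma-\sigma_0||g|,\qquad|\nabla\tilde F|\le C\varrho^{-1}|A_\tau|\,e^{\tau\operatorname{Re}\Phi+H_\tau}. \tag{5.8}$$

*Step 1: near the saddle.* Let

$$f_\tau(\zeta)=\big(\tilde F(z_0+\varrho\zeta)-\tilde F(z_0)\big)/A_\tau.$$

On bounded sets, $\tau\Phi(z_0+\varrho\zeta)\to-\zeta^3$ uniformly, while $H_\tau(z_0+\varrho\zeta)\to0$ and $\sigma(z_0+\varrho\zeta)\to\sigma_0$ in measure. Thus $df_\tau\to e^{-\zeta^3}d\zeta$ in measure on bounded sets.

By (5.7), (5.8) and Lemma 5.3, $\nabla f_\tau$ is bounded in $L^\gamma_{\rm loc}$. It therefore converges in $L^{\gamma'}_{\rm loc}$ for $2<\gamma'<\gamma$. As $f_\tau(0)=0$, it follows that

$$f_\tau(\zeta)\to\int_0^\zeta e^{-t^3}dt\quad\text{locally uniformly}. \tag{5.9}$$

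*Step 2: along the three valleys.* Fix $T>1$ and put $t_j=(21/20)^jT$ for $j\ge0$. The closures of the discs $Q_j=D(z_0+\varrho t_j\omega^l,\varrho t_j/20)$ with $\varrho t_j\le r_0$ cover the segment from $z_0+\varrho T\omega^l$ to $z_0+r_0\omega^l$.

The disc $2Q_j$ occupies a fixed fraction of $D(z_0,2\varrho t_j)$, so $\operatorname{av}_{2Q_j}H_\tau\le C$ by (5.7). Then (5.5), (5.8) and Lemma 5.3 yield

$$\operatorname{osc}_{Q_j}\tilde F\le C|A_\tau|\,t_je^{-t_j^3/2}.$$

The remaining path to $\xi_l$ is covered by finitely many fixed discs, on whose doubles $\operatorname{Re}\Phi\le-c_0<0$. Lemma 5.3 applies to these discs too. Altogether,

$$\frac{|\tilde F(\xi_l)-\tilde F(z_0+\varrho T\omega^l)|}{|A_\tau|}\le C\sum_{j\ge0}t_je^{-t_j^3/2}+C\tau^{1/3}e^{-c_0\tau},$$

with $C$ independent of $T$. Let $\tau\to\infty$ and then $T\to\infty$. Together with (5.9), this gives

$$\frac{\tilde F(\xi_l)-\tilde F(z_0)}{A_\tau}\to\omega^l\int_0^\infty e^{-t^3}dt,\qquad l=0,1,2. \tag{5.10}$$

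*Step 3: reading off $\sigma_0$.* By (5.10), the points $\tilde F(\xi_l)$ form an asymptotically equilateral triangle. For every complex number $A$,

$$\sum_{l<l'}\big(\operatorname{Re}[A(\omega^l-\omega^{l'})]\big)^2=\sum_{l<l'}\big(\operatorname{Im}[A(\omega^l-\omega^{l'})]\big)^2=\tfrac92|A|^2.$$

So the expression (5.6), formed with $\tilde F$ in place of $F_\tau$, tends to 1. That expression equals $\kappa_\tau/\sigma_0$. □

## 6. Identification of the law and linear reconstruction

*Proof of Theorem 2.1.* The set of pairs $(k,z)$ for which $z$ is a regular point of $\sigma$ is Borel, and $\sigma(z)$ is a Borel function on it. Indeed, on each $\mathcal U_M\times\mathbb C$ the means over discs of fixed radius are continuous, and $\int|y-z|^{-1}d\mu(y)$ is lower semicontinuous. By Fubini's theorem, there is a set $Z\subset\mathbb H$ of full measure such that each $z\in Z$ is regular for $|\nu|$-almost every $k$.

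Take distinct $z_1,\dots,z_n\in Z$. Hermite interpolation gives a polynomial $\Phi$ satisfying (5.4) at every $z_j$ and every $\bar z_j$. Averaging it with $\overline{\Phi(\bar z)}$ makes its coefficients real.

Let $\kappa_{j,\tau}$ be the quantity (5.6) for $z_j$. By (5.2), all $n$ quantities are Borel functions of the *same* vector

$$b=R(I-B_\tau R)^{-1}a^\tau.$$

Lemma 5.1 and Theorem 4.1 therefore give, for every $M>0$,

$$\int\prod_{j=1}^n\min(\kappa_{j,\tau},M)\,d\nu=0.$$

By Theorem 5.1 and dominated convergence, the same holds with $\sigma(z_j)$ in place of $\kappa_{j,\tau}$. Returning to $\Omega$, we have

$$\int\prod_{j=1}^n\min(k(y_j),M)\,d\nu(k)=0\quad\text{for a.e. }(y_1,\dots,y_n)\in\Omega^n.$$

Multiply by $\psi(y_1)\cdots\psi(y_n)$, where $\psi\in L^\infty(\Omega)$ is real, and integrate. Together with $\nu(\mathcal U)=0$, this shows that all $\nu$-moments of the bounded function $k\mapsto\int_\Omega\min(k,M)\psi\,dx$ vanish. Sum the exponential series and let $M\to\infty$ to obtain

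$$\int\exp\Big(i\int_\Omega k\psi\,dx\Big)d\nu(k)=0\qquad\forall\psi\in L^\infty(\Omega).$$

Thus the characteristic functional of $\nu$ on $L^1(\Omega)$ vanishes, and $\nu=0$. □

The dual form of the theorem concerns a single deterministic specimen.

**Theorem 6.1.** *Let $M\ge1$ and $\varepsilon>0$.*

*(i) For every continuous $\Psi:\mathcal U_M\to\mathbb R$ there are finitely many experiments $e_j$ and real weights $w_j$ such that*

$$\Big|\Psi(k)-\sum_jw_j\,c(k,e_j)\Big|\le\varepsilon\qquad\forall k\in\mathcal U_M. \tag{6.1}$$

*(ii) There are finitely many experiments $e_j$ and functions $\psi_j\in L^\infty(\Omega)$ such that*

$$\Big\|k-\sum_jc(k,e_j)\,\psi_j\Big\|_{L^1(\Omega)}\le\varepsilon\qquad\forall k\in\mathcal U_M. \tag{6.2}$$

*Proof.* By Theorem 2.1, no nonzero finite signed measure on the compact set $\mathcal U_M$ annihilates all the functions $c(\cdot,e)$. The Riesz and Hahn–Banach theorems show that their span is dense in $C(\mathcal U_M)$. This is (i).

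For (ii), cover $\mathcal U_M$ by open balls of radius $\varepsilon/2$ with centres $k^1,\dots,k^n\in\mathcal U_M$. Let $\Psi_1,\dots,\Psi_n$ be a subordinate continuous partition of unity. Then $\|k-\sum_i\Psi_i(k)k^i\|_{L^1}\le\varepsilon/2$. Apply (i) to each $\Psi_i$ with tolerance $\varepsilon/(2nM|\Omega|)$ and collect terms. □

**Remark 6.1.** Suppose the law is supported in $\mathcal U_M$. Perform each experiment in (6.1) on $n$ independent specimens, using every specimen once. Allow independent centred measurement errors of variance at most $s^2$, and let $\bar c_j$ be the averaged readings. Then $\sum_jw_j\bar c_j$ estimates $\mathbb E\Psi(k)$ with bias at most $\varepsilon$ and standard deviation at most $C(1+s)/\sqrt n$. The experiments, the weights and $C$ do not depend on the law. Because (6.1) is linear, centred noise adds no bias.

## 7. Examples

**Example 1.** Theorems 2.1 and 6.1 fail for the classical boundary maps. This phenomenon was found in [7]; here is a two-phase instance in the class (2.1).

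Let $\Omega=D_1$ and let $O$ have radius less than $1/2$. Let $k_{t,\rho}$ equal $t$ in $D_\rho$ and 1 elsewhere. Separation of variables shows that its Dirichlet-to-Neumann map $\Lambda(k_{t,\rho})$ has, on $e^{\pm in\theta}$, the eigenvalue

$$n\,\frac{1+y}{1-y},\qquad y=\frac{t-1}{t+1}\rho^{2n}.$$

Replacing $t$ by $1/t$ changes the sign of $y$, and

$$\frac12\Big(\frac{1+y}{1-y}+\frac{1-y}{1+y}\Big)=\frac{1+y^2}{1-y^2}.$$

Consequently,

$$\tfrac12\Lambda(k_{3,\,1/2})+\tfrac12\Lambda(k_{1/3,\,1/2})=\Lambda(k_{5/3,\,1/4}).$$

The random medium on the left has mean permeability $k_{5/3,\,1/2}$. Its $L^1$ distance from the deterministic medium on the right is $\pi/8$. So $\mathbb E\Lambda$ does not determine $\mathbb Ek$. Also, every reconstruction which is affine in $\Lambda$ has error at least $\pi/16$ for one of these three media. The Neumann-to-Dirichlet maps satisfy the same identity with $3/5$ in place of $5/3$.

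**Example 2.** Some normalization of $k$ is necessary. Since $c(tk,e)=t\,c(k,e)$, multiplying $k$ by an independent positive random factor of mean one changes no mean flux.

More generally, consider the permeability $tk$, where $k\in\mathcal U$ is random and $t>0$ is any integrable random factor, possibly dependent on $k$. Its mean fluxes are the integrals of $c(\cdot,e)$ against the finite measure $A\mapsto\mathbb E[t\,\mathbf 1_{\{k\in A\}}]$. By Theorem 2.1, they determine exactly this measure.

## 8. Conclusions

For planar permeabilities in the class (2.1), the mean inflows in experiments with movable segments determine the complete law of the material, although the mean Dirichlet-to-Neumann map does not determine even its mean. Under uniform bounds, a fixed linear formula in finitely many fluxes reconstructs each specimen to a prescribed accuracy, without knowledge of the interfaces or a small contrast assumption.

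The results are qualitative. The proof uses arbitrarily many and arbitrarily short segments, and it gives no bound on the number of experiments or on the weights in Theorem 6.1. We do not know whether a bounded number of segments per experiment suffices, or whether bounded variation can be omitted. Section 5 is specific to the plane. In higher dimensions even deterministic uniqueness fails for $W^{1,p}$ conductivities with $p<2$ [19].

## Appendix A. Traces with nonsymmetric matrices

The experiments produce only symmetric matrices $B$ in (4.3), whereas the operators $B_\tau$ need not be symmetric. The following lemma connects the two.

**Lemma A.1.** *Let $d,n\ge1$ and let $B$ be a real $d\times d$ matrix. On the space of symmetric $d\times d$ matrices $X$, the polynomial $\operatorname{tr}\big((BX)^n\big)$ is a finite linear combination of polynomials $\operatorname{tr}\big((B'X)^n\big)$ with symmetric $B'$.*

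*Proof.* The group $GL_d(\mathbb R)$ acts on polynomials in $X$ through $X\mapsto G^{\mathrm T}XG$. We use the following classical facts [13], [15, Chapter VII].

The homogeneous polynomials of degree $n$ form a direct sum $\bigoplus_\lambda\mathcal V_\lambda$ over the partitions $\lambda$ of $n$ with at most $d$ parts. The space $\mathcal V_\lambda$ is irreducible with highest weight $2\lambda$, so the summands are pairwise inequivalent. It contains the nonzero zonal polynomial $C_\lambda$, and for small $X$,

$$\det(I-X)^{-t}=\sum_\lambda\frac{C_\lambda(X)}{|\lambda|!}\prod_{(i,j)\in\lambda}\Big(t+j-1-\frac{i-1}2\Big). \tag{A.1}$$

This sum runs over partitions of all sizes with at most $d$ parts, and $(i,j)$ is the box in row $i$ and column $j$.

Let $\mathcal V$ be the span of the polynomials with symmetric $B'$. It is invariant and contains $\operatorname{tr}(X^n)$. Differentiating (A.1) at $t=0$ gives

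$$\operatorname{tr}(X^n)=\frac1{(n-1)!}\sum_{|\lambda|=n}C_\lambda(X)\prod_{(i,j)\in\lambda\setminus\{(1,1)\}}\Big(j-1-\frac{i-1}2\Big).$$

The product vanishes exactly when $\lambda$ contains one of the boxes $(3,2),(5,3),\dots$, that is, when $\lambda_3\ge2$. Since the summands are inequivalent,

$$\mathcal V\supset\bigoplus_{\lambda_3\le1}\mathcal V_\lambda. \tag{A.2}$$

Now let $B$ be arbitrary. Let $\rho_j$ be the representation on $\operatorname{Sym}^j\mathbb R^d\otimes\bigwedge^{n-j}\mathbb R^d$. The logarithmic derivative of $\det(I-tY)^{-1}$ gives

$$\operatorname{tr}(Y^n)=\sum_{j=1}^n(-1)^{n-j}j\,\operatorname{tr}\rho_j(Y).$$

Since $\rho_j(BX)=\rho_j(B)\rho_j(X)$, the polynomial $\operatorname{tr}\big((BX)^n\big)$ is a linear combination of matrix entries of the $\rho_j(X)$.

In an orthonormal basis, $\rho_j(G^{\mathrm T}XG)=\rho_j(G)^{\mathrm T}\rho_j(X)\rho_j(G)$. Thus the entries of $\rho_j(X)$ span an invariant space which is a quotient of $\rho_j\otimes\rho_j$.

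By Pieri's rules [15, Chapter I], every constituent of a product of two symmetric powers has at most two rows. Tensoring with an exterior power adds at most one box to each row. Hence every constituent of $\rho_j\otimes\rho_j$ has at most two boxes in its third row. Only spaces $\mathcal V_\lambda$ with $2\lambda_3\le2$ can therefore occur, and these lie in $\mathcal V$ by (A.2). □
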